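# Condition Numbers and Linear-Size Sparsification of Conic Systems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

### 1.1

We ask how many variables must be kept in a system

$$Ax=b,\qquad x\ge 0 \tag{1}$$

of $m$ equations if its condition number $\kappa$ is to survive. The variables kept may be rescaled, and the others are set to zero. Without the inequalities, $O(m)$ variables suffice, by the theorem of Batson, Spielman and Srivastava.

With the inequalities there is a threshold, which we locate to within a factor $\log\kappa$. Keeping $O(m\kappa^2\log 2\kappa)$ variables always suffices to preserve the condition number within one percent. The same holds when $x\ge0$ refers to a product of arbitrary closed convex cones in Hilbert spaces, provided one counts factors of the product. On the other hand, for each large $\kappa$ there are arbitrarily large systems in which every choice of $cm\kappa^2$ variables makes the condition number grow as a power of $m$. Here $c>0$ is universal.

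The positive result comes from a nonlinear version of the Batson–Spielman–Srivastava theorem, valid for sums of squares of positively homogeneous Lipschitz functions. It also gives spectral sparsifiers of linear size for hypergraphs of bounded rank. These are existence theorems, and we do not give an efficient algorithm.

Logarithms are to base 2. The constants hidden in $O(\cdot)$ are universal.

### 1.2

Let $X_1,\dots,X_n$ be real Hilbert spaces, let $Y$ be a Euclidean space of dimension $m$, and let $A_i:X_i\to Y$ be continuous linear operators. Define $A$ on the orthogonal sum of the $X_i$ by $Ax:=\sum A_ix_i$. We write $A^T$ for the adjoint.

A *weighting* is a vector $w\in\mathbb R^n_+$. Its *size* is its number of non-zero coordinates. We let $A_w$ be the operator with blocks $\sqrt{w_i}A_i$, the blocks with $w_i=0$ being discarded.

For $0<\delta<1$ there is a weighting of size $O(m/\delta^2)$ such that

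$$\big|\,\|A_w^Ty\|^2-\|A^Ty\|^2\big|\le\delta\|A^Ty\|^2\quad\text{for all }y. \tag{2}$$

This was proved in [2] for one-dimensional blocks and in [3] for general blocks. In particular, the condition number of the equations $Ax=b$ is nearly preserved, however large it may be.

### 1.3

Fix closed convex cones $C_i\subseteq X_i$, and let $x\ge0$ mean $x\in C:=C_1\times\dots\times C_n$. Linear programming is the case $X_i=\mathbb R$, $C_i=\mathbb R_+$. Following Renegar [18, 19], put $\|(A,b)\|:=\max\{\|A\|,\|b\|\}$ and

$$\rho(A,b):=\inf\{\|(\Delta A,\Delta b)\|;\ (A+\Delta A)x=b+\Delta b,\ x\ge0\text{ has no solution}\},$$

$$\operatorname{relcond}(A,b):=\|(A,b)\|/\rho(A,b).$$

The condition number is infinite if $\rho(A,b)=0$. We use the following dual form of [18, Theorem 4.1], in which $\Pi_{C_i}$ is the nearest-point map onto $C_i$.

**Proposition 1.1** *We have*

$$\rho(A,b)=\min_{\|y\|=1}\max\Big\{\Big(\sum_i\|\Pi_{C_i}A_i^Ty\|^2\Big)^{1/2},\ -\langle b,y\rangle\Big\}.$$

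**Proof:** See §6. □

Our question is prompted by [18, Corollary 1.3]. That result bounds the square root of the condition number of the barrier method's Newton equations by $O(K^2+1)\operatorname{relcond}(A,b)$, where $K^2$ is essentially the barrier parameter. For linear programming, $K^2$ is proportional to the number of variables. One would like to know how far the first factor can be reduced without harming the second.

Proposition 1.1 shows why (2) does not answer this. The sum to be preserved is not a quadratic form, and it can be much smaller than $\|A^Ty\|^2$.

### 1.4

Call $\psi:X_i\to[0,\infty)$ *admissible* if

$$\psi(tv)=t\psi(v)\quad(t\ge0)\qquad\text{and}\qquad|\psi(v)-\psi(v')|\le\|v-v'\|.$$

Neither convexity nor symmetry is required. Both $\|v\|$ and $\|\Pi_{C_i}v\|$ are admissible. Given admissible $\psi_1,\dots,\psi_n$, define

$$\Phi(y):=\sum_i\psi_i(A_i^Ty)^2,\qquad\Phi_w(y):=\sum_iw_i\,\psi_i(A_i^Ty)^2 .$$

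Note that $\Phi(y)\le\|A^Ty\|^2$. The following is our main theorem.

**Theorem 1.2** *There is a universal constant $\Lambda_0$ such that for each $\Lambda\ge\Lambda_0$ some weighting of size at most $\Lambda m$ satisfies*

$$|\Phi_w(y)-\Phi(y)|\le\delta\,\Phi(y)+O\Big(\frac{\log(1/\delta)}{\delta}\cdot\frac{\log\Lambda}{\Lambda}\Big)\|A^Ty\|^2 \tag{3}$$

*for all $y\in Y$ and all $0<\delta\le\frac12$. The same weighting satisfies (3) with every $\psi_i$ replaced by the norm.*

**Proof:** See §2. □

The error does not depend on $m$, on $n$, or on the dimensions of the blocks. For fixed $\delta$, its dependence on $\Lambda$ is optimal.

**Proposition 1.3** *For each $\Lambda\ge2$ there are operators $A_i$ and admissible functions $\psi_i$ with the following property. If a weighting of size at most $\Lambda m$ satisfies $|\Phi_w(y)-\Phi(y)|\le\frac12\Phi(y)+\eta\|A^Ty\|^2$ for all $y$, then $\eta\ge(\ln\Lambda)/(64\Lambda)$.*

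**Proof:** See §6. □

### 1.5

We return to conic systems.

**Corollary 1.4** *Let $\kappa\ge1$ and $0<\delta\le\frac12$. For every $A$ and every product cone $C$ as above, there is a weighting of size*

$$O\Big(m\,\frac{\kappa^2}{\delta^2}\,\log\frac1\delta\,\log\frac\kappa\delta\Big)$$

*such that, simultaneously for all $b$ with $\operatorname{relcond}(A,b)\le\kappa$,*

$$1-\delta\le\frac{\operatorname{relcond}(A_w,b)}{\operatorname{relcond}(A,b)}\le1+\delta .$$

**Proof:** Let $\psi_i(v):=\|\Pi_{C_i}v\|$. Use (3) with $\delta/8$ in place of $\delta$, choosing $\Lambda$ so that the coefficient of $\|A^Ty\|^2$ is at most $\delta/(8\kappa^2)$. This gives the stated size.

Write $\rho:=\rho(A,b)\ge\|A\|/\kappa$. For a unit vector $y$, let $g(y):=\max\{\Phi(y),(-\langle b,y\rangle)_+^2\}$, so that $g(y)\ge\rho^2$. Define $g_w$ likewise from $\Phi_w$. Then

$$|g_w(y)-g(y)|\le\tfrac\delta8\Phi(y)+\tfrac\delta8\rho^2\le\tfrac\delta4\,g(y).$$

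By Proposition 1.1, $\rho(A_w,b)^2$ is within a factor $1\pm\delta/4$ of $\rho^2$. By the last assertion of Theorem 1.2, $\|A_w\|^2$ is within the same factor of $\|A\|^2$. The corollary follows. □

### 1.6

In view of (2), one might hope that $O(m)$ variables suffice if the condition number is allowed to rise to some function of $\kappa$. This fails already for linear programming.

**Theorem 1.5** *There is a universal constant $c>0$ such that whenever $\kappa\ge c^{-1/2}$, the following holds for infinitely many $m$. There is a matrix $A$ with $m$ rows such that, for the non-negative orthant and for every $b\in\mathbb R^m_+$ with $\|b\|\le1$:*

*(i) $\operatorname{relcond}(A,b)\le\kappa$;*

*(ii) if $1\le\Lambda\le c\kappa^2$, every weighting of size at most $\Lambda m$ has*

$$\operatorname{relcond}(A_w,b)\ge\tfrac12\,m^{\gamma},\qquad\gamma:=\frac{\log(2c\kappa^2/\Lambda)}{40\log\kappa}>0 .$$

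**Proof:** See §5. □

Thus the number of variables per equation needed to guarantee *any* bound on the condition number that is independent of $m$ lies between $c\kappa^2$ and $O(\kappa^2\log\kappa)$. As in [18], the norm on $Y$ is held fixed.

We have not determined whether the factor $\log\kappa$ is needed. The functions used for Proposition 1.3 are not convex, so they do not come from cones.

### 1.7

Theorem 1.2 has uses outside conic systems. The *energy* of a hypergraph on $m$ vertices with edge weights $c_e\ge0$ is the function

$$y\mapsto\sum_ec_e\max_{u,v\in e}(y_u-y_v)^2 .$$

**Corollary 1.6** *Suppose every edge has at most $r$ vertices, and let $0<\delta\le\frac12$. Some reweighted set of $O\big(m\,r\,\delta^{-2}\log(1/\delta)\log(r/\delta)\big)$ edges preserves the energy within a factor $1\pm\delta$ at every $y$.*

**Proof:** Let $A_e^Ty$ be $\sqrt{2c_e}$ times the restriction of $y$ to $e$ with its mean subtracted. Let $\psi_e(v):=(\max v-\min v)/\sqrt2$. Then $\Phi$ is the energy, and $\|A^Ty\|^2\le\frac r2\Phi(y)$. Use (3) with $\delta/2$, making the coefficient of $\|A^Ty\|^2$ at most $\delta/r$. □

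For fixed $r$ and $\delta$ this is $O(m)$, whereas the bound of [11, 12] is $O(m\delta^{-2}\log m\log r)$.

### 1.8

The closest earlier results are the linear-size theorems for quadratic forms [2, 3] and the recent one of Reis and Rothvoss [17] for $\ell_1$ norms. Sums of norms, general losses and hinge-type losses are sparsified by random sampling in [9, 10, 13]. Those results are algorithmic, but their sizes carry factors of $\log m$. Saunderson [20] extends (2) in another direction, to sums of elements of a cone compared in the order of that cone.

The quantitative Steinitz theorem [1, 8] is also related. In [8] it selects $2m$ points from a set whose convex hull contains a ball, losing a factor $O(m^2)$ in the radius. Our concern is with losses that do not grow with $m$.

Several of our tools are borrowed. Sparsification by repeated partial coloring is used in [16, 17, 21]. Obtaining a partial coloring by maximizing a linear function follows Eldan and Singh [5]. We cover a convex hull by Maurey's sampling method [15], applied to a telescoping sum over scales as in [6].

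The main difficulty is that naming one of $N$ blocks costs $\log N$ bits, which would bring back a factor $\log m$. We avoid this by superposing many samples and recording only unordered information about them. The samples are then separated by hashing and thresholding, an idea from the streaming literature [4, 7]. We do this along a tree with one level for each scale, so that the number of scales does not enter the bound.

## 2 Proof of Theorem 1.2

### 2.1

In Proposition 2.1 and throughout §§3–4, the data are as follows. We have $\Lambda\ge2$ and linear maps $T_i:Y\to X_i$, $i=1,\dots,N$, with

$$\operatorname{trace}(T_i^TT_i)\le1,\qquad\sum_i\|T_iy\|^2\le\Lambda\|y\|^2. \tag{4}$$

We also have two families of admissible functions $\psi_{a,i}$, $a=1,2$. Let $\phi_a(y)\in\mathbb R^N$ have coordinates $\psi_{a,i}(T_iy)^2$. Let $\mathcal D$ be the set of powers of 2 in $[1/\Lambda,1]$, and put

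$$\mu(\delta):=\delta^{-1}\log(2/\delta),\qquad\Gamma_{a,\delta}(y):=\delta\|\phi_a(y)\|_1+c_1\,\mu(\delta)\log\Lambda\,\|y\|^2,$$

where $c_1$ is a sufficiently large universal constant.

**Proposition 2.1** *There exists $h\in[-1,1]^N$, with at least $N/20$ coordinates equal to $-1$, such that*

$$|\langle h,\phi_a(y)\rangle|\le\Gamma_{a,\delta}(y)\quad\text{for all }y\in Y,\ a\in\{1,2\},\ \delta\in\mathcal D. \tag{5}$$

**Proof:** See §3. □

### 2.2

**Proof of Theorem 1.2:** Everything depends on $y$ only through $A^Ty$. Passing to a quotient of $Y$ and changing its inner product, we may assume $\|A^Ty\|=\|y\|$. The two families will be the $\psi_i$ and the norms, and $\Phi$ will refer to either one.

Begin with $w=(1,\dots,1)$. While the size $N_s$ of the current weighting exceeds $\Lambda m$, we perform the following step, maintaining

$$\|A_w^Ty\|^2\le2\|y\|^2. \tag{6}$$

Put $\Lambda_s:=N_s/m$. By (6), the numbers $w_i\operatorname{trace}(A_iA_i^T)$ sum to at most $2m$. So for at least half of the indices in the support, this number is at most $4/\Lambda_s$. For those indices, the maps $T_i:=\sqrt{w_i\Lambda_s/4}\,A_i^T$ satisfy (4) with $\Lambda_s$ in place of $\Lambda$.

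Apply Proposition 2.1 to these maps and replace $w_i$ by $w_i':=w_i(1+h_i)$, leaving the other weights alone. The new size is at most $\frac{39}{40}N_s$. For every power of two $\delta_s\in[1/\Lambda_s,1]$,

$$|\Phi_{w'}(y)-\Phi_w(y)|\le\delta_s\Phi_w(y)+\eta_s\|y\|^2,\qquad\eta_s:=4c_1\mu(\delta_s)\frac{\log\Lambda_s}{\Lambda_s}. \tag{7}$$

We now add up the errors of any initial sequence of steps. Suppose first that $\Lambda^{-1/2}\le\delta\le\frac12$. The numbers $u_s:=\Lambda_s/\Lambda$ exceed 1 and decrease geometrically, so

$$\sum_su_s^{-1/2}(1+\log u_s)^2=O(1).$$

Let $\delta_s$ be the largest power of 2 not exceeding $c'\delta u_s^{-1/2}$, where the universal constant $c'$ is small enough that $\sum\delta_s\le\delta/2$. If $\Lambda_0$ is large, then $\delta_s\ge\frac{c'}2\Lambda_s^{-1/2}\ge1/\Lambda_s$. Moreover,

$$\eta:=\sum_s\eta_s=O\Big(\frac{\log(1/\delta)}\delta\cdot\frac{\log\Lambda}\Lambda\Big).$$

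Fix a unit vector $y$, and let $\Phi^*$ be the largest value of $\Phi_w(y)$ along these steps. By (7), $\Phi^*\le\Phi(y)+\frac14\Phi^*+\eta$. Hence

$$|\Phi_w(y)-\Phi(y)|\le\tfrac\delta2\Phi^*+\eta\le\delta\Phi(y)+2\eta .$$

This is (3). Applied to the norms with $\delta=\frac12$, it shows that (6) persists if $\Lambda_0$ is large. So the process continues until the size is at most $\Lambda m$.

The case $\delta<\delta_0:=\Lambda^{-1/2}$ follows from the case $\delta=\delta_0$, because $\delta_0\Phi(y)\le\|y\|^2/(\delta\Lambda)$. □

## 3 Proof of Proposition 2.1

### 3.1

Let $\mathcal S\subset\mathbb R^N$ be the compact set of vectors $\pm\phi_a(y)/\Gamma_{a,\delta}(y)$ with $\|y\|=1$, $a\in\{1,2\}$ and $\delta\in\mathcal D$. The proof depends on the following covering estimate.

**Proposition 3.1** *There is a set $\mathcal N\subset\mathbb R^N$ of at most $e^{N/25}$ points with the following property. For each $\beta\in N\operatorname{conv}\mathcal S$, some $\hat\beta\in\mathcal N$ satisfies $|\hat\beta_i-\beta_i|<1$ for at least $9N/10$ indices $i$.*

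**Proof:** See §4. □

### 3.2

**Proof of Proposition 2.1:** The set $\mathcal K$ of vectors satisfying (5) is the polar of $\mathcal S$. It is closed, convex and symmetric, it has the origin in its interior, and its polar is $\operatorname{conv}\mathcal S$.

For $\epsilon\in\{\pm1\}^N$, let $h$ maximize $\langle\epsilon,h\rangle$ over $\mathcal K\cap[-1,1]^N$. Then $\epsilon=\beta+\beta'$, where $\beta$ is normal to $\mathcal K$ at $h$ and $\beta'$ is normal to the cube at $h$. Since $\langle\beta',h\rangle\ge0$,

$$\sup_{h'\in\mathcal K}\langle\beta,h'\rangle=\langle\beta,h\rangle\le\langle\epsilon,h\rangle\le N.$$

Thus $\beta\in N\operatorname{conv}\mathcal S$. Also $\beta_i=\epsilon_i$ whenever $|h_i|<1$.

Suppose that for every $\epsilon$, fewer than $N/10$ coordinates of $h$ equal $\pm1$. By Proposition 3.1, every $\epsilon$ then agrees in sign with some $\hat\beta\in\mathcal N$ in at least $4N/5$ places. Each $\hat\beta$ accounts for at most $\sum_{s\le N/5}\binom Ns\le2^{0.73N}$ sign vectors. This is impossible, because $e^{N/25}2^{0.73N}<2^N$.

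So some $h$ has at least $N/10$ coordinates equal to $\pm1$. Either $h$ or $-h$ is as required. □

## 4 Proof of Proposition 3.1

### 4.1

We first describe a vector scale by scale. Replacing $X_i$ by the range of $T_i$, we may assume it is finite-dimensional.

Let $e_{i,1},\dots,e_{i,m}$ be an orthonormal eigenbasis for $T_i^TT_i$, in order of decreasing eigenvalues. For $z\in\mathbb Z^m$ put $E_iz:=\sum_lz_le_{i,l}$ and

$$\operatorname{cost}(z):=\|z\|_1+\max\{l;\ z_l\ne0\},\qquad\operatorname{cost}(0):=0 .$$

At most $3^s$ vectors have cost $s$. To see this, write the coordinates up to the last non-zero one in unary, using the symbols $+$ and $-$, and follow each by a separator.

For $\alpha=(\alpha_1,\dots,\alpha_N)\in(\mathbb Z^m)^N$, put $E\alpha:=\sum E_i\alpha_i$ and $\operatorname{cost}(\alpha):=\sum\operatorname{cost}(\alpha_i)$.

**Lemma 4.1** *For each $y\in Y$ there are an integer $k_0$ and elements $\alpha^k\in(\mathbb Z^m)^N$, $k\in\mathbb Z$, vanishing for $k\le k_0$, such that the vectors $d_k:=2^{-k}E\alpha^k$ and $y_k:=\sum_{l\le k}d_l$ satisfy*

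$$\|T_i(y-y_k)\|\le2\cdot2^{-k}\quad\text{for all }i,k, \tag{8}$$

$$\sum_k4^{-k}\operatorname{cost}(\alpha^k)\le\|y\|^2,\qquad\sum_k\|d_k\|^2\le2\|y\|^2 . \tag{9}$$

*Moreover, for $0<\theta\le1$,*

$$\sum_k4^{-k}\,\#\{i;\ \|T_iy_k\|>\theta2^{-k}\}=O(\theta^{-3}\Lambda\|y\|^2). \tag{10}$$

**Proof:** See Subsection 4.7. □

Fix $\beta\in N\operatorname{conv}\mathcal S$. Both $\phi_a$ and $\Gamma_{a,\delta}$ are positively homogeneous of degree two. So there is a finite list of *terms* $(\sigma,a,\delta,y)$, with $\sigma=\pm1$, such that

$$\beta=\sum_{\rm terms}\sigma\phi_a(y),\qquad\sum_{\rm terms}\delta\|\phi_a(y)\|_1\le N,\qquad\sum_{\rm terms}\mu(\delta)\|y\|^2\le\frac N{c_1\log\Lambda}. \tag{11}$$

Apply Lemma 4.1 to each term.

We will build a random message from $\beta$, and recover most coordinates of $\beta$ by a rule that does not depend on $\beta$. The set $\mathcal N$ will consist of the outputs of this rule on short messages. The constant $c_1$ is chosen last, and no other constant in this section depends on it.

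### 4.2

We begin with an estimator of $\beta$, ignoring for now how it is to be described. For $\delta\in\mathcal D$ put $H:=c_2/\delta$ and $M:=c_3\mu(\delta)$, where $c_2\ge4$ and $c_3$ are large constants. Define

$$L_\delta(\xi_0,\xi_1):=\big[(\xi_0-3)_+^2-(\xi_1-6)_+^2\big]\cdot\min\{1,(2-\xi_0/H)_+\}.$$

For each term and each $k>k_0$, independently create a Poisson number of *samples*, with mean $M4^{-k}$. The total number is finite almost surely. A sample inherits $k$ and the data of its term. Given an index $i$, associate with it the vectors

$$V_j:=2^kT_iy_{k-j},\qquad v_j:=V_j-V_{j+1}=2^kT_id_{k-j}\qquad(j\ge0).$$

The estimator is

$$\tilde\beta_i:=\sum_{\rm samples}\frac\sigma M\,L_\delta\big(\psi_{a,i}(V_0),\psi_{a,i}(V_1)\big).$$

To analyze it, fix a term and an index $i$. Write $g:=\psi_{a,i}(T_iy)$, $G:=2^kg$ and $\xi_j:=\psi_{a,i}(V_j)$. By (8),

$$|\xi_0-G|\le2,\qquad|\xi_1-G|\le4 . \tag{12}$$

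Hence $(\xi_0-3)_+$ and $(\xi_1-6)_+$ both lie in $[G-10,G]$. The bracket in $L_\delta$ therefore has absolute value at most $20G$, and it vanishes if $G\le1$.

The bracket equals $4^k(s_k^2-s_{k-1}^2)$, where $s_k:=(\psi_{a,i}(T_iy_k)-3\cdot2^{-k})_+$. We have $s_{k_0}=0$ and $s_k\to g$. So without the last factor in $L_\delta$, the term would contribute exactly $\sigma g^2$ to $\mathbb E\tilde\beta_i$.

That factor differs from 1 only if $G>H/2$. Since $4^{-k}G=g^2/G$ and $G$ doubles with $k$, the term contributes a bias of at most $80g^2/H$.

Also, $L_\delta\ne0$ only if $1<G<3H$, which happens for at most $\log(6H)$ values of $k$. So the term contributes a variance of at most $400g^2\log(6H)/M$.

Summing and using (11), we obtain

$$\sum_i|\mathbb E\tilde\beta_i-\beta_i|\le\frac{80N}{c_2},\qquad\sum_i\operatorname{Var}\tilde\beta_i\le\frac{400\log(6c_2)}{c_3}N .$$

By the inequalities of Markov and Chebyshev, we can fix $c_2$ and then $c_3$ so that

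$$\mathbb E\,\#\{i;\ |\tilde\beta_i-\beta_i|\ge\tfrac23\}\le N/50 . \tag{13}$$

We will take $c_1\ge c_3$, so that (11) gives

$$\sum_{\rm terms}M\|y\|^2\le\frac{c_3N}{c_1\log\Lambda}\le N. \tag{14}$$

### 4.3

We next define the message. Let $R$ be a positive integer, to be fixed later. Consider a forest whose roots are the tuples $(\sigma,a,\delta,r)$ with $1\le r\le R$, and in which every node has $2^{21}$ children. Roots have depth 0.

Each sample independently receives two random objects. The first is an infinite path, which starts at a uniformly chosen root carrying the sample's $(\sigma,a,\delta)$ and proceeds through uniformly chosen children. The second is an independent, uniformly chosen complex cube root of unity $\omega$.

For each sample, each $j\ge0$ and each $i'$ with $\alpha_{i'}^{k-j}\ne0$, form the *token*

$$(\nu,\ \omega,\ i',\ \alpha_{i'}^{k-j}),$$

where $\nu$ is the node at depth $j$ on the sample's path. The *length* of this token is $2^j\operatorname{cost}(\alpha^{k-j}_{i'})$. The *message* is the finite multiset of all tokens, and its length is the sum of their lengths. It does not record which tokens came from the same sample.

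The decoding rule treats each index $i$ separately, working in the complexification of $X_i$. Let $0<\tau\le\frac1{10}$, to be fixed later, and put $\tau_j:=4^{-j}\tau$. For a node $\nu$ at depth $j$, define

$$S_\nu:=\sum_{\nu'\text{ child of }\nu}Z_{\nu'},\qquad W_\nu:=S_\nu+2^j\sum_{\text{tokens }(\nu,\omega,i',z)}\omega\,T_iE_{i'}z,$$

$$Z_\nu:=\begin{cases}W_\nu&\text{if }\|W_\nu\|>\tau_j,\\0&\text{otherwise.}\end{cases}$$

The recursion starts with zeros below the deepest token. Observe that

$$W_\nu-S_\nu=\sum_{\text{samples through }\nu}\omega\,v_j . \tag{15}$$

For a complex vector $W$, choose by a fixed rule a real vector $[W]$ and a cube root of unity $\omega'$ minimizing $\|W-\omega'[W]\|$. For real $V$,

$$\|W-\omega V\|\le\tau\ \Rightarrow\ \|[W]-V\|\le5\tau . \tag{16}$$

Indeed, $\|\omega'[W]-\omega V\|\le2\tau$. If $\omega'\neq\omega$, this forces both $\|V\|$ and $\|[W]\|$ to be at most $4\tau/\sqrt3$.

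The output of the rule is

$$\hat\beta_i:=\sum_{\text{roots }\nu=(\sigma,a,\delta,r)}\frac\sigma M\,L_\delta\big(\psi_{a,i}([W_\nu]),\psi_{a,i}([S_\nu])\big).$$

### 4.4

Fix $i$. Call a sample *$j$-large* if $\|V_j\|>\tau_j/16$. Call it *$j$-visible* if it is $j$-large or $(j+1)$-large. Call the index $i$ *clean* if, for every $j$ and every node $\nu$ at depth $j$:

(a) at most one $j$-visible sample passes through $\nu$;

(b) the sum of $\omega v_j$ over the samples through $\nu$ that are not $j$-visible has norm at most $\tau_j/4$.

Assume $i$ is clean. We claim that for a node $\nu$ at depth $j$, we have $Z_\nu=0$ unless a $j$-large sample passes through $\nu$, in which case $\|Z_\nu-\omega V_j\|\le2\tau_j$ for that sample. This is clear for large $j$, and we proceed by downward induction.

Suppose no $j$-visible sample passes through $\nu$. Then $S_\nu=0$ by the induction hypothesis, and $\|W_\nu\|\le\tau_j/4$ by (15) and (b). So $Z_\nu=0$.

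Otherwise there is exactly one such sample, and no other sample through $\nu$ is $(j+1)$-large. Whether or not this one is $(j+1)$-large, the induction hypothesis gives the first of the bounds

$$\|S_\nu-\omega V_{j+1}\|\le2\tau_{j+1}=\tfrac12\tau_j,\qquad\|W_\nu-\omega V_j\|\le\tfrac34\tau_j . \tag{17}$$

The second follows from the first by (15) and (b). If the sample is not $j$-large, then $\|W_\nu\|<\tau_j$ and $Z_\nu=0$. In any case $\|Z_\nu-W_\nu\|\le\tau_j$. This proves the claim.

We now compare $\hat\beta_i$ with $\tilde\beta_i$. A sample that is not 0-visible contributes nothing to $\tilde\beta_i$. A root with no 0-visible sample contributes nothing to $\hat\beta_i$, by (16) with $V=0$. The remaining samples and roots are in bijection. By (16) and (17), their arguments to $L_\delta$ differ by at most $5\tau\le\frac12$ each.

By (12), both pairs of arguments lie in the strip $|\xi_0-\xi_1|\le7$, on which $L_\delta$ is $O(H)$-Lipschitz. Moreover, both values of $L_\delta$ vanish if $G\le\frac12$. Hence, for clean $i$,

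$$|\hat\beta_i-\tilde\beta_i|\le\sum_{\text{samples with }G>1/2}O(H\tau/M).$$

For a given term, the expected number of samples with $G>\frac12$ is $O(Mg^2)$. Since $H\le c_2\Lambda^2\delta$, (11) shows that the right side, summed over all $i$, has expectation $O(\tau\Lambda^2N)$. We fix $\tau$ to be a sufficiently small constant multiple of $\Lambda^{-2}$. Then

$$\mathbb E\,\#\{i\text{ clean};\ |\hat\beta_i-\tilde\beta_i|\ge\tfrac13\}\le N/100 . \tag{18}$$

### 4.5

We show that most indices are clean. Given $i$ and $j$, assign to each sample $\pi$ the number

$$q_\pi:=\mathbf 1\{\pi\text{ is }j\text{-visible}\}+\|v_j\|^2/\tau_j^2,$$

and let $Q_{ij}:=\mathbb E\sum_\pi q_\pi$.

A sample is $j$-large exactly when $\|T_iy_l\|>\theta2^{-l}$, where $l=k-j$ and $\theta=8^{-j}\tau/16$. So (10) bounds the contribution of the indicators, while (4) and (9) bound that of the vectors $v_j$. With (14), this gives

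$$\sum_iQ_{ij}=O(2^{9j}\tau^{-3}\Lambda N).$$

Apply Markov's inequality to $\sum_j2^{-10j}Q_{ij}$. It follows that all but $N/100$ indices satisfy

$$Q_{ij}=O(2^{10j}\Lambda^7)\quad\text{for every }j. \tag{19}$$

Fix a node $\nu$ at depth $j$, and condition on the samples and their paths. Let $P_\nu$ be the sum of $q_\pi q_{\pi'}$ over ordered pairs of distinct samples through $\nu$. We claim that (a) or (b) fails at $\nu$ with conditional probability $O(P_\nu)$.

If (a) fails, then $P_\nu\ge1$. For (b), let $x_\pi:=v_j/\tau_j$ range over the samples through $\nu$ that are not $j$-visible. Each has norm at most $\frac18$. Put $U:=\sum\|x_\pi\|^2$. Then $U^2\le U/64+P_\nu$, so $U>\frac1{32}$ implies $P_\nu\ge2^{-11}$.

Suppose instead that $U\le\frac1{32}$. We have

$$\Big\|\sum\omega_\pi x_\pi\Big\|^2=U+\sum_{\pi\ne\pi'}\operatorname{Re}(\omega_\pi\bar\omega_{\pi'})\langle x_\pi,x_{\pi'}\rangle .$$

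In the last sum, distinct unordered pairs contribute uncorrelated variables of mean zero, so its second moment is at most $P_\nu$. Failure of (b) requires that sum to exceed $\frac1{32}$, which has probability at most $2^{10}P_\nu$. This proves the claim.

Two samples share a node at depth $j$ with probability at most $2^{-21j}/R$. Since the samples form a Poisson process, $\mathbb E\sum_{\pi\ne\pi'}q_\pi q_{\pi'}=Q_{ij}^2$. So an index satisfying (19) fails to be clean with probability

$$O\Big(\sum_j2^{-21j}Q_{ij}^2/R\Big)=O(\Lambda^{14}/R).$$

We fix $R=O(\Lambda^{14})$ so that this is at most $\frac1{100}$. Then

$$\mathbb E\,\#\{i\text{ not clean}\}\le N/50 . \tag{20}$$

### 4.6

**Proof of Proposition 3.1:** By (13), (18) and (20), the expected number of indices with $|\hat\beta_i-\beta_i|\ge1$ is at most $N/20$. With probability at least $\frac12$, there are at most $N/10$ of them.

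By (9) and (14), the expected length of the message is

$$\sum_{\rm terms}M\sum_k\sum_{j\ge0}4^{-k}2^j\operatorname{cost}(\alpha^{k-j})\le2\sum_{\rm terms}M\|y\|^2\le\frac{2c_3N}{c_1\log\Lambda}.$$

With probability at least $\frac34$, the length is at most $\ell:=8c_3N/(c_1\log\Lambda)$. Some outcome therefore has both properties.

Let $\mathcal N$ be the set of outputs of the decoding rule on all multisets of tokens of total length at most $\ell$. This set does not depend on $\beta$. It remains to count the multisets.

There are at most $8\Lambda R$ roots. So there are at most $24\Lambda RN\,2^{21j}3^s$ possible tokens with depth $j\ge0$ and cost $s\ge1$. Each has length $2^js\ge j+s$. Summing two geometric series, we can choose $\lambda=O(\log\Lambda)$, with $\lambda\ge1$, such that

$$\sum_{\text{possible tokens}}e^{-\lambda\cdot\text{length}}\le N/100 .$$

The number of multisets of total length at most $\ell$ is then at most

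$$e^{\lambda\ell}\prod_{\text{possible tokens}}\big(1-e^{-\lambda\cdot\text{length}}\big)^{-1}\le e^{\lambda\ell+N/50}.$$

Finally, choose $c_1\ge c_3$ so large that $\lambda\ell\le N/50$. □

### 4.7

**Proof of Lemma 4.1:** Choose $k_0$ with $2^{-k_0}\ge\|y\|$. Then (8) holds for $k\le k_0$.

For $k>k_0$, put $p:=2^k(y-y_{k-1})$, and let $\alpha=\alpha^k$ minimize

$$J(\alpha):=\|p-E\alpha\|^2+\operatorname{cost}(\alpha).$$

A minimizer exists because only finitely many $\alpha$ have cost at most $J(0)$. Write $d:=E\alpha$ and $p':=p-d$. We compare $\alpha$ with three competitors.

First, fix $i$ and $s\le m$. Let $\xi$ consist of the first $s$ coordinates of $p'$ in the basis $(e_{i,l})$, and let $z$ be a nearest integer vector. Adding $z$ to $\alpha_i$ lowers the squared residual by at least $\|\xi\|^2-s/4$. It raises the cost by at most $3s/2+\sqrt s\,\|\xi\|$. Minimality therefore gives $\|\xi\|^2\le4s$.

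Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $T_i^TT_i$, and put $\lambda_{m+1}:=0$. Summation by parts yields

$$\|T_ip'\|^2\le\sum_s(\lambda_s-\lambda_{s+1})\,4s=4\operatorname{trace}(T_i^TT_i)\le4 .$$

This is (8).

Second, comparison with $0$ gives $\operatorname{cost}(\alpha)\le\|p\|^2-\|p'\|^2$.

Third, round the coordinates of $\alpha/2$ to adjacent integers, independently and without bias. The expected squared residual is at most $\|p-d/2\|^2+\frac14\|\alpha\|_1$. The expected cost is at most $\operatorname{cost}(\alpha)-\frac12\|\alpha\|_1$. Hence

$$\|p'\|^2\le\|p-d/2\|^2=\tfrac12\|p\|^2+\tfrac12\|p'\|^2-\tfrac14\|d\|^2,$$

so that $\|d\|^2\le2(\|p\|^2-\|p'\|^2)$.

Since $4^{-k}(\|p\|^2-\|p'\|^2)=\|y-y_{k-1}\|^2-\|y-y_k\|^2$, the second and third comparisons telescope to give (9).

For (10), let $t:=\lceil\log(6/\theta)\rceil$ and write

$$y_k=y-(y-y_{k+t})-\sum_{l=k+1}^{k+t}d_l .$$

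By (8), $\|T_i(y-y_{k+t})\|\le\theta2^{-k}/3$. So if $\|T_iy_k\|>\theta2^{-k}$, then

$$4^{-k}<9\theta^{-2}\|T_iy\|^2\qquad\text{or}\qquad4^{-k}<9t\,\theta^{-2}\sum_{l=k+1}^{k+t}\|T_id_l\|^2 .$$

The sum of $4^{-k}$ over such $k$ is at most $12\theta^{-2}\|T_iy\|^2+9t^2\theta^{-2}\sum_l\|T_id_l\|^2$. Now sum over $i$, and use (4), (9) and $t^2=O(1/\theta)$. □

## 5 Proof of Theorem 1.5

### 5.1

We use the theorem of Marcus, Spielman and Srivastava [14] on bipartite Ramanujan graphs. For each integer $q\ge3$ and infinitely many $n$, it provides an $n\times n$ zero–one matrix whose row and column sums equal $q$ and whose second singular value is at most $2\sqrt q$. In this section, $n$ denotes the order of this matrix and is taken large in terms of $q$.

Put

$$D:=\Big\lfloor\frac{\log(n/2)}{4\log q}\Big\rfloor,\qquad m:=(2D+1)n .$$

Let $G_0,G_0',\dots,G_{D-1},G'_{D-1}$ be copies of the matrix with independently and uniformly permuted columns. Call $j$ *simple* if column $j$ of $G'_{D-1}G_{D-1}\cdots G_0'G_0$ has only zeros and ones.

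After $s$ of these factors have been applied to the coordinate vector $e_j$, its support has at most $q^s$ elements. Two given elements have a common neighbor under the next factor with probability at most $q^2/n$. So $j$ fails to be simple with probability at most

$$\sum_{s<2D}\frac{q^{2s+2}}{2n}\le\frac{q^{4D}}n\le\frac12 .$$

Fix the permutations so that at least $n/2$ indices are simple.

Write $y\in\mathbb R^m$ as $(u^0,p^0,u^1,\dots,p^{D-1},u^D)$, with each part in $\mathbb R^n$. We define $A$ by listing the coordinates of $A^Ty$:

$$\begin{array}{lll}
\text{(E)}&u^l_j/\sqrt q-p^l_k&\text{whenever }l<D\text{ and }(G_l)_{kj}=1,\\[2pt]
\text{(M)}&5(G_l'p^l)_j/\sqrt q-u_j^{l+1}&\text{for all }l<D\text{ and all }j,\\[2pt]
\text{(N)}&-u^l_j\ \text{ and }\ -\sqrt q\,p^l_j&\text{for all coordinates of }y,\\[2pt]
\text{(F)}&u_j^D&\text{for all }j.
\end{array}$$

Clearly $\|A\|=O(\sqrt q)$. The idea is that keeping (E) and (M) non-positive forces a positive vector to grow from layer to layer, until (F) detects it. Once most of the columns (E) are removed, some vector can decay geometrically instead.

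### 5.2

We first bound the condition number of $A$. Fix $y$. For $l<D$, let $v_l$ be the norm of the positive part of the forms (E), (M) and (N) with index $l$. Abbreviate $u:=u^l_+$, $p:=p^l_+$ and $P:=\|G_l'p\|/\sqrt q$.

Let $\bar p$ be the projection of $p$ onto the constant vectors. Then $\|G_l'p\|\ge q\|\bar p\|$. Because $p\ge0$, also $\|G_l'p\|^2\ge q\|p\|^2$. Therefore

$$\|p\|\le P,\qquad\|G_l^Tp\|^2\le q^2\|\bar p\|^2+4q\|p\|^2\le5qP^2 .$$

Multiply each form (E) by $u_j/\sqrt q$ and sum. The Cauchy–Schwarz inequality gives

$$\|u\|^2\le\langle p,G_lu\rangle/\sqrt q+v_l\|u\|,$$

so $\|u\|\le\sqrt5\,P+v_l$. From (M) and (N), using $\|G_l'\|=q$, we get $5P\le\|u_+^{l+1}\|+6v_l$. Thus

$$\|u^l_+\|\le\tfrac1{\sqrt5}\|u_+^{l+1}\|+O(v_l),\qquad\|p_+^l\|\le\tfrac15\|u^{l+1}_+\|+O(v_l).$$

Take Euclidean norms over $l$. The forms (F) control $u_+^D$, and the forms (N) control the negative part of $y$. We conclude that $\|y\|=O(\|(A^Ty)_+\|)$.

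By Proposition 1.1, there is a universal $c_4\ge1$ such that $\operatorname{relcond}(A,b)\le c_4\sqrt q$ whenever $\|b\|\le1$. Taking $q:=\lfloor(\kappa/c_4)^2\rfloor$ proves (i). We choose $c$ so small that $c\kappa^2\ge1$ implies

$$q\ge2\cdot10^4c\kappa^2 . \tag{21}$$

### 5.3

Let $w$ have size at most $\Lambda m$. Let $H_l\le G_l$ be the zero–one matrix recording the columns (E) kept in layer $l$, and let $\alpha_lqn$ be its number of ones. The average of the $\alpha_l$ is at most $3\Lambda/q$.

We have $\|H_l\|\le q$ and $\|H_l^T\mathbf 1\|^2\le\alpha_lq^2n$. Also, $G_l'$ differs from $\frac qn\mathbf 1\mathbf 1^T$ by at most $2\sqrt q$ in norm. Hence

$$\|G_l'H_l\|\le q^2\big(\sqrt{\alpha_l}+2/\sqrt q\big).$$

The average of the last factor over $l$ is at most $4\sqrt{\Lambda/q}$. By the arithmetic–geometric mean inequality, the entries of $F:=G'_{D-1}H_{D-1}\cdots G_0'H_0$ sum to at most $nq^{2D}(4\sqrt{\Lambda/q})^D$.

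For simple $j$, column $j$ of $F$ is a zero–one vector, so its squared norm equals its sum. Therefore some simple $j$ has

$$\|Fe_j\|^2\le2q^{2D}\big(4\sqrt{\Lambda/q}\big)^D .$$

Define $y\ge0$ by

$$u^0:=e_j,\qquad p^l:=H_lu^l/\sqrt q,\qquad u^{l+1}:=5G_l'p^l/\sqrt q .$$

Then $\|y\|\ge1$ and $\langle b,y\rangle\ge0$. All the kept forms are non-positive at $y$, except possibly those of type (F). The columns of type (F) are unit vectors, so their multipliers $\sqrt{w_i}$ are at most $\|A_w\|$. By Proposition 1.1,

$$\rho(A_w,b)\le\|A_w\|\,\|u^D\|=\|A_w\|(5/q)^D\|Fe_j\|\le\sqrt2\,\|A_w\|\,(10^4\Lambda/q)^{D/4}.$$

By (21), $\operatorname{relcond}(A_w,b)\ge\frac12(2c\kappa^2/\Lambda)^{D/4}$. For large $n$,

$$D\ge\frac{\log m}{5\log q}\ge\frac{\log m}{10\log\kappa},$$

and (ii) follows. □

## 6 Proofs of Propositions 1.1 and 1.3

**Proof of Proposition 1.1:** Let $\rho^*$ be the stated minimum. The function being minimized is the support function of

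$$\{Ax-sb;\ x\in C,\ s\ge0,\ \|x\|+s\le1\}.$$

Hence $\rho^*$ is 1-Lipschitz in $(A,b)$. If $\rho^*>0$, this convex set is a neighborhood of the origin in $Y$. It then contains $tb$ for some $t>0$, so $Ax=(s+t)b$ for some $x\in C$ and $s\ge0$, and (1) is consistent. Applying this to perturbed data gives $\rho(A,b)\ge\rho^*$.

Conversely, let $y$ attain the minimum and let $t>0$. Put $\Delta A\,x:=-\langle\Pi_CA^Ty,x\rangle y$ and $\Delta b:=(\rho^*+t)y$. This perturbation has norm $\rho^*+t$. For all $x\in C$,

$$\langle(A+\Delta A)x,y\rangle\le0<\langle b+\Delta b,y\rangle,$$

so the perturbed system has no solution. □

**Proof of Proposition 1.3:** Let $m=2k$ with $k$ large, and write $y=(u,v)\in\mathbb R^k\times\mathbb R^k$. For every pair $(i,j)$, take the block $A_{ij}^Ty:=(u_i,v_j)$ and the function $\psi_{ij}(s,t):=\min\{|s|,|t|\}$.

The support of a weighting of size at most $\Lambda m$ is a bipartite graph in which at least $k/2$ right vertices have degree at most $4\Lambda$. Put $p:=(\ln\Lambda)/(16\Lambda)$, and choose a uniformly random set $S$ of $s:=\lceil pk\rceil$ left vertices.

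Since $(1-p)^{4\Lambda}>\Lambda^{-1/2}$, for large $k$ each of those right vertices has no neighbor in $S$ with probability at least $\Lambda^{-1/2}$. Also $k/(2\sqrt\Lambda)\ge s$. So for some $S$ there is a set $S'$ of $s$ right vertices with no edge to $S$.

Let $y$ be the indicator of $S\cup S'$. Then $\Phi_w(y)=0$, $\Phi(y)=s^2$ and $\|A^Ty\|^2=2sk$. Hence $\eta\ge s/(4k)\ge p/4$. □
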